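\documentclass[sigconf,nonacm=true]{acmart}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{amsmath}
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{THEOREM}
\newtheorem{definition}[theorem]{DEFINITION}
\newtheorem{lemma}[theorem]{LEMMA}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\davg}{d_\mathrm{avg}}
\newcommand{\avg}[1]{\mathrm{avg}\bigl(#1\bigr)}

\begin{document}

\title{The Exact Efficiency Bound for Estimation of Graph Features Using Neighbors' Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A call to the API of a social network often returns the degrees and properties of all neighbors of the queried node. We determine, with the exact constant, how accurately a node average can be estimated from a large number of such calls. The optimal variance per call is a Christoffel function of the spectral measure of the property. A simple random walk with self-tuned weights attains it, and no crawler can guarantee less, even if it branches, steers by the properties it sees, or uses a nonlinear estimator. The result holds for every radius of free information. For the usual API and networks with spectral gap $2/K\le 1/2$, the optimal worst-case variance is the classical value $K-1$ multiplied by exactly $((\sqrt K-1)/(\sqrt K+1))^2$. It is attained by giving the neighbors a weight larger than one.
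\end{abstract}

\maketitle

\section{Introduction}
Large online social networks (OSNs) cannot be downloaded. Features such as the fraction of bots are therefore estimated by crawling through a rate-limited application programming interface (API)~\cite{gjoka,lee,iwasaki}. Hasegawa, Hironaka and Shudo~\cite{hhs} pointed out that one call often returns the degree and the properties of every neighbor. Their random walk adds these free neighbors to its sample with a probability $\alpha<1$. They proved consistency, and their simulations improved as $\alpha$ approached $1$.

This raises the question of the best possible accuracy per call. A crawler that sees the neighbors' properties before it moves has many options. It can steer, branch, avoid backtracking, or evaluate nonlinear statistics of the neighborhood. For the classical API, which returns no information about the neighbors except their identifiers, the worst-case order of the number of calls is known~\cite{ch}. However, practical methods often differ by constant factors, and a bound on the order cannot rank them.

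In this study, we find the exact constant. Suppose that a call reveals the degrees and properties within distance $r$, so that $r=1$ is the API of~\cite{hhs}. Let $\nu$ be the spectral measure of the reweighted property; its moments are the autocovariances along a random walk. We show that the optimal mean squared error after $q$ calls is $(\V_r(\nu)+o(1))/q$, where
\[
\V_r(\nu)=\min_{\deg p\le r,\ p(1)=1}\int p(x)^2\,\frac{1+x}{1-x}\,d\nu(x).
\]
One algorithm attains this value for all $\nu$ at once (Theorem~\ref{the:up}). Our main result is that no crawler does better on the networks whose spectral measure is close to $\nu$, even if it is told $\nu$ (Theorem~\ref{the:low}). We then compute the worst case over all networks with a given spectral gap (Theorem~\ref{the:mm}). Finally, we show that the method of~\cite{hhs} misses the bound for every $\alpha$, and we explain why it prefers $\alpha$ near $1$ (Theorem~\ref{the:hhs}).

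\section{Preliminaries}
\subsection{Definitions and Notations}
A \emph{network} is a pair $(G,f)$ of a connected undirected graph $G=(V,E)$ with $n$ nodes and a property $f:V\to\mathbb R$. Parallel edges are allowed, so a directed OSN is covered by ignoring directions as in~\cite{hhs}. The feature to be estimated is $\mu=\frac1n\sum_v f(v)$. We write $d(v)$, $\davg$ and $d_{\min}$ for the degree, the average degree and the minimum degree.

Let $P$ be the transition matrix of the simple random walk (SRW), so that $P\varphi(v)$ is the mean of $\varphi$ over the neighbors of $v$. Its stationary distribution is $\pi(v)=d(v)/(n\davg)$. Put
\[
w(v)=\davg/d(v),\qquad h=w\cdot(f-\mu).
\]
Then $\E_\pi w=1$ and $\E_\pi h=0$.

\begin{definition}
The \emph{spectral measure} $\nu_{G,f}$ is the measure on $[-1,1]$ with moments $m_j=\langle h,P^jh\rangle_\pi$, $j\ge0$.
\end{definition}

It is supported on the eigenvalues of $P$ other than the trivial eigenvalue $1$. Its mass is $m_0=\frac1n\sum_v w(v)(f(v)-\mu)^2$, which is the variance of $f$ if $G$ is regular. Measures carry the weak topology throughout.

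\begin{definition}
For $0<\lambda<1$, $\kappa>1$ and $B>0$, the class $\C(\lambda,\kappa,B)$ consists of the networks with $\davg/d_{\min}\le\kappa$, $|f|\le B$, and all nontrivial eigenvalues of $P$ in $[-\lambda,\lambda]$.
\end{definition}

\subsection{Model}
Fix a \emph{lookahead} $r\ge0$. A query at $v$ returns the list of neighbors of $v$, the degree and property of every node within distance $r$ of $v$, and the edges at all nodes within distance $r-1$. The classical API is $r=0$, and the API of~\cite{hhs} is $r=1$.

A \emph{crawler} is any randomized algorithm that first queries a seed node, makes each later query at a neighbor of some previously queried node, and outputs an estimate $\hat\mu$. Answers are stored, and the budget $q$ counts distinct queried nodes. Computation is free.

The seed is drawn from $\pi$. An arbitrary seed adds a burn-in of $O(\log(nq)/(1-\lambda))$ queries when edge multiplicities are bounded.

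\begin{definition}
The \emph{risk per query} of a class $\K$ of networks is
\[
R_q(\K)=\inf_{\text{crawlers}}\ \sup_{(G,f)\in\K} q\,\E(\hat\mu-\mu)^2 .
\]
\end{definition}

\subsection{Markov Chain Basics}
Let $X_1,\dots,X_q$ be a stationary SRW, and write $\avg{\varphi}=\frac1q\sum_t\varphi(X_t)$. Put $W(x)=(1+x)/(1-x)$. If $\E_\pi\varphi=0$ and $\varphi$ has spectral measure $\nu_\varphi$, summing the covariances gives
\begin{equation}\label{eq:var}
q\,\E\,\avg{\varphi}^2=\int\Bigl(W(x)-\frac{2x(1-x^q)}{q(1-x)^2}\Bigr)d\nu_\varphi(x).
\end{equation}
We also use the following inequality.

\begin{theorem}[Le\'on and Perron~\cite{lp}]\label{the:lp}
If the second largest eigenvalue of $P$ is at most $\lambda\in[0,1)$ and $\varphi$ takes values in $[0,1]$, then
\[
\Pr\bigl[|\avg{\varphi}-\E_\pi\varphi|\ge\delta\bigr]\le2\exp\bigl(-2q\delta^2/W(\lambda)\bigr).
\]
\end{theorem}

\subsection{Random Walk Sampling}
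The standard reweighted estimator (SRW-rw) is
\[
\tilde\mu=\avg{f/d}/\avg{1/d}.
\]
Its error is $\avg{h}/\avg{w}$. By \eqref{eq:var}, its asymptotic variance is $\int W\,d\nu_{G,f}$.

\section{Proposed Method}
\subsection{Weighting of Adjacent Nodes}
A query at $v$ determines $P^j(f/d)(v)$ and $P^j(1/d)(v)$ for $j\le r$. We may therefore replace $h$ by $p(P)h$ for any polynomial $p$ of degree at most $r$ with $p(1)=1$.

\begin{definition}
For a finite measure $\nu$ on $[-1,\lambda]$, the \emph{efficiency bound} is
\[
\V_r(\nu)=\min_{\deg p\le r,\ p(1)=1}\int p^2W\,d\nu .
\]
\end{definition}

This is the Christoffel function of the measure $W\,d\nu$ at the point $1$. Every admissible polynomial has the form $p_a(x)=1-(1-x)\sum_{i<r}a_ix^i$ with $a\in\mathbb R^r$. Expanding the square gives
\begin{equation}\label{eq:quad}
\int p_a^2W\,d\nu=\V_0(\nu)-2a^\top b+a^\top Ha,
\end{equation}
where, for $0\le i,j<r$,
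\begin{equation}\label{eq:Hb}
b_i=m_i+m_{i+1},\qquad H_{ij}=m_{i+j}-m_{i+j+2}.
\end{equation}
The matrix $H$ is positive semidefinite. The best weights depend only on $m_0,\dots,m_{2r}$, and the walk can estimate these moments.

For $r=1$ we write $\alpha=a_0$. Then $p_\alpha(P)=(1-\alpha)I+\alpha P$ gives the queried node weight $1-\alpha$ and its neighbors total weight $\alpha$. If $m_2<m_0$, the optimum is
\begin{equation}\label{eq:r1}
\alpha=\frac{m_0+m_1}{m_0-m_2},\qquad
\V_1(\nu)=\V_0(\nu)-\frac{(m_0+m_1)^2}{m_0-m_2}.
\end{equation}

\subsection{Feature Estimation}
Algorithm~\ref{alg} estimates the weights from the walk itself. It needs no knowledge of $\nu$, $\lambda$, $\kappa$ or $n$.

\begin{algorithm}[t]
\caption{Self-tuned estimation with lookahead $r$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE seed $X_1$, budget $q$, bound $B$
\STATE Run an SRW $X_1,\dots,X_q$ and query its nodes
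\STATE $\tilde\mu\leftarrow\avg{f/d}/\avg{1/d}$
\STATE $\hat h\leftarrow(f-\tilde\mu)/(d\cdot\avg{1/d})$
\STATE $\hat m_j\leftarrow\avg{P^{\lfloor j/2\rfloor}\hat h\cdot P^{\lceil j/2\rceil}\hat h}$ for $0\le j\le2r$
\STATE Form $\hat b$ and $\hat H$ from the $\hat m_j$ by \eqref{eq:Hb}
\STATE $\hat a\leftarrow(\hat H+q^{-1/20}I)^{-1}\hat b$, or $0$ if the matrix is singular
\RETURN $\tilde\mu+\avg{p_{\hat a}(P)\hat h}$, truncated to $[-B,B]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{the:up}
Fix $r,\lambda,\kappa,B$. As $q\to\infty$, Algorithm~\ref{alg} satisfies
\[
q\,\E(\hat\mu-\mu)^2\le\V_r(\nu_{G,f})+o(1)
\]
uniformly over $(G,f)\in\C(\lambda,\kappa,B)$. This remains true if eigenvalues in $[-1,-\lambda)$ are allowed.
\end{theorem}
\begin{proof}
See Appendix~\ref{ape:up}.
\end{proof}

\section{Optimality}
\subsection{Lower Bound for All Crawlers}
For a set $\U$ of measures, let $\C(\lambda,\kappa,B;\U)$ consist of the networks in $\C(\lambda,\kappa,B)$ with $\nu_{G,f}\in\U$.

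\begin{theorem}\label{the:low}
Let $r\ge0$, $0<\lambda<1$ and $\kappa>1$. Let $\nu$ be a finite measure on $[-\lambda,\lambda]$. For every open neighborhood $\U$ of $\nu$,
\[
\sup_B\ \liminf_{q\to\infty}R_q\bigl(\C(\lambda,\kappa,B;\U)\bigr)\ \ge\ \V_r(\nu).
\]
Consequently,
\[
\inf_{\U\ni\nu}\ \sup_B\ \liminf_{q\to\infty}R_q\bigl(\C(\lambda,\kappa,B;\U)\bigr)=\V_r(\nu),
\]
and the same equality holds with $\limsup$ in place of $\liminf$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ape:low}.
\end{proof}

The hard networks are simple graphs, and their degree profile can be prescribed. Let $\omega$ be any random variable with finitely many values, $\E\omega=1$ and $\min\omega>1/\kappa$. The proof uses graphs with degrees $(1+o(1))\,\omega_v\log^2n$, where the $\omega_v$ are independent copies of $\omega$.

The idea is as follows. Each node carries a hidden Gaussian vector, with one coordinate for each atom of a discrete approximation of $\nu$. The property is a level $\theta$ plus a linear function of this vector, truncated and scaled. Whichever nodes were queried, we can raise $\theta$ and shift the hidden vectors so that no answer changes. The shift follows the natural decay of the hidden process outside the queried set, so it changes the randomness only on the edges between queried nodes. Hence the free neighbors impose $r+1$ linear constraints, however numerous they are. The cheapest shift satisfying these constraints is the dual solution of the problem defining $\V_r(\nu)$.

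\subsection{Relationship between $\alpha$ and Estimation Accuracy}
We next assume only a spectral gap. Define
\[
\V_r^*(\lambda)=\min_{\deg p\le r,\ p(1)=1}\ \max_{|x|\le\lambda}p(x)^2W(x),
\]
\[
K=\frac2{1-\lambda},\qquad \zeta=\frac{\sqrt K-1}{\sqrt K+1}.
\]

\begin{theorem}\label{the:mm}
Let $r\ge0$, $0<\lambda<1$ and $\kappa>1$.

(i) Let $\K_B$ consist of the networks in $\C(\lambda,\kappa,B)$ with $m_0\le1$. Then
\[
\sup_B\liminf_{q\to\infty}R_q(\K_B)=\sup_B\limsup_{q\to\infty}R_q(\K_B)=\V_r^*(\lambda).
\]

(ii) For all $r$ we have $\V_r^*(\lambda)\le(K-1)\zeta^{2r}$. Equality holds whenever $(2r+1)^2\le K-1$.

(iii) For $r=1$, the value and the optimal weight are
\[
\bigl(\V_1^*(\lambda),\alpha\bigr)=
\begin{cases}
\Bigl(\dfrac{\lambda^2}{1-\lambda^2},\ \dfrac1{1-\lambda^2}\Bigr)&\lambda\le1/2,\\[2ex]
\Bigl((K-1)\zeta^2,\ \dfrac K{\sqrt K+1}\Bigr)&\lambda\ge1/2.
\end{cases}
\]

(iv) For the networks in $\C(\lambda,\kappa,1)$ with $f\in\{-1,1\}$, every limit point of $R_q$ lies between $\frac2\pi\V_r^*(\lambda)$ and $\kappa\V_r^*(\lambda)$.
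\end{theorem}
\begin{proof}
See Appendix~\ref{ape:mm}.
\end{proof}

Thus each hop of free information multiplies the optimal variance by exactly $\zeta^2$, up to about $\sqrt K/2$ hops. In (iii), the optimal $\alpha$ always exceeds $1$, so the queried node receives a negative weight. No sampling probability can produce such a weight.

\subsection{Comparison with Existing Methods}
At each step of an SRW, the method of~\cite{hhs} samples the current node and a geometric number of uniformly random neighbors. It then reweights all samples by $1/d$. We compare it with Algorithm~\ref{alg} on the same walk.

\begin{theorem}\label{the:hhs}
Fix a network in $\C(\lambda,\kappa,B)$ with nonconstant $f$, and let $0\le\alpha<1$. The asymptotic variance of the estimator of~\cite{hhs}, per step of the underlying SRW, is
\[
\V_0(\nu_{G,f})-\alpha(m_0+2m_1).
\]
This is strictly larger than $\V_1(\nu_{G,f})$.
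\end{theorem}
\begin{proof}
Let $U_t$ be the sum of $h$ over the samples taken at step $t$. The corresponding sum of $w$ has stationary mean $1/(1-\alpha)$. By the central limit theorem for the independent blocks between returns to a fixed node, the required variance is the asymptotic variance of the average of $(1-\alpha)U_t$.

The number of sampled neighbors has mean $\alpha/(1-\alpha)$ and variance $\alpha/(1-\alpha)^2$. Given the walk, the variables $(1-\alpha)U_t$ are therefore independent, with means $p_\alpha(P)h(X_t)$ and variances
\[
\bigl(\alpha(1-\alpha)(P(h^2)-(Ph)^2)+\alpha(Ph)^2\bigr)(X_t).
\]
The stationary mean of this variance is $\alpha(1-\alpha)(m_0-m_2)+\alpha m_2$. Adding \eqref{eq:quad} gives the formula.

Finally, $(m_0+m_1)^2/(m_0-m_2)$ is positive and is at least $(m_0+m_1)^2/m_0\ge m_0+2m_1$. The strict inequality follows from \eqref{eq:r1}.
\end{proof}

The variance is linear in $\alpha$, and it decreases exactly when the lag-one autocorrelation $m_1/m_0$ exceeds $-1/2$. This accounts for the trend reported in~\cite{hhs}.

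The loss relative to the bound can be large. If $\nu$ is a unit mass at $x\ne0$, then $\V_1(\nu)=0$, whereas the variance above tends to $2x^2/(1-x)$ as $\alpha\to1$. Table~\ref{tab} lists the worst cases over probability measures on $[-\lambda,\lambda]$. They are $K-1$ for SRW-rw and $2\lambda^2/(1-\lambda)$ for~\cite{hhs} as $\alpha\to1$.

\begin{table}[t]
\centering
\caption{Worst-case asymptotic variance for $m_0=1$}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\lambda$&SRW-rw&\cite{hhs}, $\alpha\to1$&Optimum, $r=1$&Optimal $\alpha$\\
\hline
0.1&1.22&0.0222&0.0101&1.01\\
0.5&3&1&0.333&1.33\\
0.9&19&16.2&7.65&3.65\\
0.98&99&96.0&66.3&9.09\\
\hline
\end{tabular}
\end{table}

\subsection{Discussion}
Theorem~\ref{the:low} identifies the best guarantee that can be stated in terms of the autocovariances. It does not say that Algorithm~\ref{alg} is optimal on each individual graph. A further promise, such as a small size or a fixed maximum degree, may allow a smaller error. The exact constants concern real-valued properties; for binary properties we have only Theorem~\ref{the:mm}(iv).

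For $r\ge2$, one could also let the crawler jump to any node in a returned ball. A jump can be simulated by $r$ ordinary queries, so our lower bounds then hold after division by $r$. For $r\le1$ there is no such distinction.

\section{Related Work}
Iwasaki and Shudo~\cite{iwasaki} compared sampling methods by their number of queries. Chierichetti et al.~\cite{cdkls} analyzed the query cost of uniform node sampling. Chierichetti and Haddadan~\cite{ch} proved that $\Theta(t_\mathrm{mix}\davg\epsilon^{-2}\log\delta^{-1})$ classical queries are needed and sufficient to estimate a bounded average. Theirs is the closest lower bound that we know. It has unspecified constants, and its API does not reveal the neighbors' properties. Ben-Eliezer et al.~\cite{beof} used the neighbors' degrees for node sampling, and Dasgupta et al.~\cite{dks} used the neighbors' opinions for polling.

The ingredients of Algorithm~\ref{alg} are known. Control variates of the form $(I-P)\varphi$ are due to Henderson~\cite{henderson}. Dellaportas and Kontoyiannis~\cite{dk} observed that reversibility makes their optimal coefficients easy to estimate. Saldi~\cite{saldi} studied Chebyshev filters for ergodic averages. Greenwood and Wefelmeyer~\cite{gw} proved an efficiency theorem for a passively observed reversible chain. What is new here is the matching lower bound, which covers every way of collecting the data and every lookahead.

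Our proof also borrows several ideas. Christoffel functions describe the best linear estimator of the mean of a time series~\cite{gs}. The principle that adaptive observation does not help under a Gaussian prior is standard~\cite{kww}. Roch and Rohe~\cite{rr} applied generalized least squares to Markov processes on referral trees. Our graphs are inhomogeneous random graphs~\cite{bjr}, and we approximate their spectra in the manner of~\cite{kg}. The extremal polynomial in Appendix~\ref{ape:mm} is of the classical Bernstein--Szeg\H{o} type~\cite{achieser}.

\section{Conclusion}
We determined the optimal variance per API call when neighbors' properties are free, both for each spectral measure and for each spectral gap. A simple random walk with tuned weights attains it. The corresponding constants for a fixed maximum degree and for binary properties remain open.

\appendix
\section{Proof of Theorem \ref{the:up}}\label{ape:up}
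\begin{lemma}\label{lem:cont}
$\V_r$ is continuous on the finite measures on $[-1,\lambda]$.
\end{lemma}
\begin{proof}
As an infimum of continuous functions, $\V_r$ is upper semicontinuous. It is nonnegative, so it is continuous at its zeros.

If $W\,d\nu$ has at most $r$ support points, an admissible polynomial vanishes on all of them, and $\V_r(\nu)=0$. Otherwise the matrix $T=(\int x^{i+j}W\,d\nu)_{0\le i,j\le r}$ is positive definite. It remains so near $\nu$, where $\V_r=1/(\mathbf 1^\top T^{-1}\mathbf 1)$ is continuous.
\end{proof}

Below, constants depend only on $r,\lambda,\kappa,B$. We use only that $\nu=\nu_{G,f}$ is supported on $[-1,\lambda]$, that $w\le\kappa$, and that $|h|\le2\kappa B$. Put $\rho=q^{-1/20}$ and $\delta=q^{-2/5}$.

By \eqref{eq:quad}, the minimum
\[
F_\rho(\nu)=\min_a\Bigl\{\int p_a^2W\,d\nu+\rho|a|^2\Bigr\}
\]
is attained at $a_\rho=(H+\rho I)^{-1}b$, and $|a_\rho|=O(1/\rho)$. The function $F_\rho$ is continuous and decreases to $\V_r$ as $\rho\downarrow0$. The measures on $[-1,\lambda]$ of mass at most $4\kappa^2B^2$ form a compact set. By Lemma~\ref{lem:cont} and Dini's theorem, the convergence is uniform on this set. Thus \eqref{eq:var} gives, uniformly,
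\begin{equation}\label{eq:oracle}
q\,\E\,\avg{p_{a_\rho}(P)h}^2\le F_\rho(\nu)+O\bigl(\rho^{-2}q^{-1}\bigr)=\V_r(\nu)+o(1).
\end{equation}

Let $\mathcal E$ be the event that the walk averages of $P^jh$, $P^jw$ and $P^ih\cdot P^jh$, for all $i,j\le r$, are within $\delta$ of their stationary means. These functions are uniformly bounded. By Theorem~\ref{the:lp}, $\mathcal E$ fails with probability $\exp(-\Omega(q^{1/5}))$.

Put $Z=\avg{w}$. Then
\[
\tilde\mu-\mu=\avg{h}/Z,\qquad \hat h=\bigl(h-(\tilde\mu-\mu)w\bigr)/Z.
\]
On $\mathcal E$ we have $Z=1+O(\delta)$, $\tilde\mu-\mu=O(\delta)$ and $\|\hat h-h\|_\infty=O(\delta)$. Reversibility gives $\E_\pi[P^ih\cdot P^jh]=m_{i+j}$, so $\hat m_j=m_j+O(\delta)$. For large $q$ it follows that $\hat H+\rho I\succeq\rho I/2$ and $|\hat a-a_\rho|=O(\delta/\rho^2)$.

Before truncation, the error of the output equals
\[
Z^{-1}\Bigl[\avg{p_{\hat a}(P)h}+(\tilde\mu-\mu)\,\avg{w-p_{\hat a}(P)w}\Bigr].
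\]
On $\mathcal E$, the second term in the bracket is $O(\delta^2/\rho)$. Replacing $\hat a$ by $a_\rho$ changes the first term by $O(\delta^2/\rho^2)$. Truncation cannot increase the error, so on $\mathcal E$
\[
|\hat\mu-\mu|\le(1+O(\delta))\,\bigl|\avg{p_{a_\rho}(P)h}\bigr|+O(q^{-7/10}).
\]
Outside $\mathcal E$ the error is at most $2B$. Together with \eqref{eq:oracle}, this proves Theorem~\ref{the:up}.

\section{Proof of Theorem \ref{the:low}}\label{ape:low}
We first treat a measure
\begin{equation}\label{eq:atoms}
\nu=\sum_{i=1}^kc_i^2\delta_{x_i},\qquad|x_i|<\lambda,\qquad \V:=\V_r(\nu)>0 .
\end{equation}
Put $\Lambda=\mathrm{diag}(x_1,\dots,x_k)$, and let $\Gamma$ be the standard Gaussian measure on $\mathbb R^k$. Fix a degree profile $\omega$ as described after Theorem~\ref{the:low}; $\omega\equiv1$ is allowed. Fix a bounded odd function $\psi$, and put
\[
g(\theta)=\int\psi(\theta+c\cdot z)\,d\Gamma(z).
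\]
The function $g$ is odd and smooth, with bounded derivative.

Each node $u$ will have a weight $\omega_u$, a hidden vector $z_u\in\mathbb R^k$, and the property
\begin{equation}\label{eq:label}
f(u)=\omega_u\,\psi(Y_u),\qquad Y_u=\theta+c\cdot z_u .
\end{equation}

\subsection{The Bound on a Tree}
In the \emph{tree model}, the seed $o$ is the root of a locally finite random tree with weights and identifiers. Independently of these, $\theta=q^{-1/4}\xi_*$, $z_o=\xi_o$, and
\[
z_u=\Lambda z_{u'}+(I-\Lambda^2)^{1/2}\xi_u
\]
for each node $u$ with parent $u'$. Here $\xi_*\in\mathbb R$ and the $\xi_u\in\mathbb R^k$ are independent standard Gaussians.

\begin{lemma}\label{lem:dual}
There is a vector $s\in\mathbb R^k$ such that $c\cdot\Lambda^js=1$ for $0\le j\le r$, and $\sum_is_i^2/W(x_i)=1/\V$.
\end{lemma}
\begin{proof}
Let $p$ attain $\V_r(\nu)$. For $j\le r$, the polynomial $x^j-p$ vanishes at $1$. Minimality gives $\int p\,(x^j-p)W\,d\nu=0$, that is, $\int x^jp\,W\,d\nu=\V$. Take $s_i=c_i\,p(x_i)W(x_i)/\V$.
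\end{proof}

\begin{lemma}\label{lem:tree}
In the tree model, every crawler with budget $q$ satisfies
\[
\E(\hat\mu-g(\theta))^2\ge\frac{(\E g'(\theta))^2}{J},\qquad J=\sqrt q+|s|^2+\frac q\V .
\]
\end{lemma}
\begin{proof}
Condition on the tree, the weights, the identifiers and the crawler's coins. Only the finitely many nodes of depth at most $q+r$ matter. Let $Q$ be a connected set of at most $q$ nodes containing $o$. Let $S(Q)$ be the set of nodes within distance $r$ of $Q$.

We first bound $\mathrm{Var}(\theta\mid Y_{S(Q)})$ for a fixed $Q$. Consider the shift
\[
\theta\mapsto\theta+1,\qquad z_u\mapsto z_u-\Lambda^{\mathrm{dist}(u,Q)}s .
\]
By Lemma~\ref{lem:dual}, it leaves $Y_u$ unchanged for all $u\in S(Q)$. It translates the standard Gaussian vector $\xi$ by a vector $e$ with the following coordinates.
\begin{itemize}
\item The coordinate $\xi_*$ moves by $q^{1/4}$, and $\xi_o$ moves by $-s$.
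\item If $u\in Q\setminus\{o\}$, then its parent is in $Q$. So $\xi_u$ moves by $-(I-\Lambda^2)^{-1/2}(I-\Lambda)s$, whose squared length is $\sum_is_i^2/W(x_i)=1/\V$.
\item If $u\notin Q$, then $\mathrm{dist}(u,Q)=\mathrm{dist}(u',Q)+1$ for its parent $u'$. So $\xi_u$ does not move.
\end{itemize}
Hence $|e|^2\le J$. As linear functionals of $\xi$, the $Y_u$ with $u\in S(Q)$ vanish on $e$, while $\theta$ takes the value $1$ on $e$. The conditional variance is the squared distance from $\theta$ to the span of these $Y_u$. It is therefore at least $1/|e|^2\ge1/J$.

Now let $\hat Q$ be the set that the crawler actually queries. If two values of $Y$ agree on $S(Q)$ and one of them leads to $\hat Q=Q$, then the two runs are identical. Thus the event $\{\hat Q=Q\}$, and the output on this event, are functions of $Y_{S(Q)}$.

Let $\mathcal F$ be generated by $\hat Q$ and $Y_{S(\hat Q)}$. On $\{\hat Q=Q\}$, the law of $\theta$ given $\mathcal F$ is its law given $Y_{S(Q)}$. It is therefore Gaussian with a variance $\sigma^2\ge1/J$. Gaussian integration by parts gives
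\[
\mathrm{Cov}(g(\theta),\theta\mid\mathcal F)=\sigma^2\,\E[g'(\theta)\mid\mathcal F].
\]
By the Cauchy--Schwarz inequality,
\[
\mathrm{Var}(g(\theta)\mid\mathcal F)\ge\E[g'(\theta)\mid\mathcal F]^2/J .
\]
The output is $\mathcal F$-measurable. Taking expectations and applying Jensen's inequality completes the proof.
\end{proof}

\subsection{Finite Networks}
The transition $z\mapsto\Lambda z+(I-\Lambda^2)^{1/2}\xi$ has a symmetric density with respect to $\Gamma$, the Mehler kernel
\[
M(z,z')=\prod_i\frac1{\sqrt{1-x_i^2}}\exp\frac{2x_iz_iz_i'-x_i^2(z_i^2+z_i'^2)}{2(1-x_i^2)} .
\]
In $L^2(\Gamma\otimes\Gamma)$ it has the expansion
\begin{equation}\label{eq:mehler}
M(z,z')=\sum_{\beta\in\mathbb Z_{\ge0}^k}x^\beta\phi_\beta(z)\phi_\beta(z').
\end{equation}
Here the $\phi_\beta$ are the orthonormal Hermite polynomials and $x^\beta=\prod_ix_i^{\beta_i}$.

Let $N\to\infty$, and put
\[
\Delta=\log^2N,\qquad L=(\log N)^{1/4},\qquad \mathcal B=[-L,L]^k .
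\]
On $\mathcal B\times\mathcal B$ we have $M\le e^{O(L^2)}=N^{o(1)}$. For $z\in\mathcal B$, each coordinate of $\Lambda z$ is at most $\lambda L$ in absolute value. So one transition from $z$ leaves $\mathcal B$ with probability at most
\[
\eta=2k\,e^{-(1-\lambda)^2L^2/2}.
\]
Also $\Gamma(\mathcal B)\ge1-\eta$, and $\eta\Delta^j\to0$ for every fixed $j$.

The nodes of $G_N$ are the points $(z_u,\omega_u)$ of a Poisson process with intensity $N\,\Gamma|_{\mathcal B}\otimes\mathrm{law}(\omega)$, together with one independent point $o$ of law $\Gamma(\cdot\mid\mathcal B)\otimes\mathrm{law}(\omega)$. Distinct nodes $u,v$ are joined independently with probability
\[
p_{uv}=\Delta\,\omega_u\omega_v\,M(z_u,z_v)/N\le p_{\max}=N^{-1+o(1)} .
\]
Identifiers are independent and uniform on $\{1,\dots,N^3\}$, so they are distinct with probability $1-o(1)$. The property is given by \eqref{eq:label}.

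Given the number $n$ of nodes, the points are independent and identically distributed. Hence $o$ is a uniformly random node. Moreover, $n/N\to1$ in probability.

\begin{lemma}\label{lem:global}
Fix $\theta$. The following hold in probability as $N\to\infty$.

(a) $d(u)/(\Delta\omega_u)\to1$ uniformly in $u$, $\davg/\Delta\to1$, and $\mu\to g(\theta)$.

(b) All nontrivial eigenvalues of $P$ have modulus at most $\max_i|x_i|+o(1)$. In particular, $G_N$ is connected.

(c) With $a_\beta=\int(\psi(\theta+c\cdot z)-g(\theta))\,\phi_\beta(z)\,d\Gamma(z)$, the spectral measure converges to
\[
\nu_{\theta,\psi}=\sum_\beta a_\beta^2\,\delta_{x^\beta}+g(\theta)^2(\E\omega^{-1}-1)\,\delta_0 .
\]
\end{lemma}
\begin{proof}
(a) Given $n$ and the point $u$, both $d(u)$ and $\sum_{v\ne u}p_{uv}$ are sums of independent variables in $[0,1]$. Their common mean is $(1+o(1))\Delta\omega_u$, uniformly in $u$. By Chernoff's bound, a deviation of $\Delta^{7/8}$ has probability $\exp(-\Omega(\log^{3/2}N))$, so a union bound applies. The other two claims follow from the law of large numbers.

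(b) Let $A$ be the adjacency matrix, and condition on the points. Suppose that the row sums of $\E A$ are at most $D$. The matrix Bernstein inequality~\cite[Theorem 1.4]{tropp} states that
\[
\Pr\bigl[\|A-\E A\|\ge t\bigr]\le2n\exp\Bigl(-\frac{t^2}{2D+2t/3}\Bigr).
\]
By the proof of (a), we may take $D=O(\Delta)$. With $t=\Delta^{7/8}$ we get $\|A-\E A\|=o(\Delta)$.

The matrix $\tilde A_{uv}=A_{uv}/\sqrt{d(u)d(v)}$ is similar to $P$ and has norm $1$. Let $\tilde M$ have zero diagonal and off-diagonal entries $\sqrt{\omega_u\omega_v}\,M(z_u,z_v)/N$. The bound on $A-\E A$ and (a) give $\|\tilde A-\tilde M\|\to0$.

Define the vectors $e_\beta=(\sqrt{\omega_u/N}\,\phi_\beta(z_u))_u$. By the law of large numbers, any finitely many of them are asymptotically orthonormal. For fixed $\ell$, \eqref{eq:mehler} gives
\[
\E\Bigl\|\tilde M-\sum_{|\beta|\le\ell}x^\beta e_\beta e_\beta^\top\Bigr\|_F^2\le(1+o(1))\sum_{|\beta|>\ell}x^{2\beta}+O(1/N),
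\]
where the last term bounds the diagonal entries. The sum on the right tends to $0$ as $\ell\to\infty$.

So $\tilde A$ is approximated in norm, to any accuracy, by a finite sum $\sum x^\beta e_\beta e_\beta^\top$. Since $x^0=1$ and $|x^\beta|\le\max_i|x_i|$ for $\beta\ne0$, Weyl's inequality proves (b).

(c) By (a), uniformly in $u$,
\[
h(u)=\psi(Y_u)-g(\theta)/\omega_u+o(1),\qquad \pi(u)=(1+o(1))\,\omega_u/N .
\]
Put $y=(\sqrt{\pi(u)}\,h(u))_u$, so that $m_j=y^\top\tilde A^jy$. The law of large numbers gives $y^\top e_\beta\to a_\beta$ and
\[
m_0=|y|^2\to\sum_\beta a_\beta^2+g(\theta)^2(\E\omega^{-1}-1).
\]
For $j\ge1$, the approximation in (b) gives $m_j\to\sum_\beta(x^\beta)^ja_\beta^2$. Convergence of all moments on $[-1,1]$ implies weak convergence.
\end{proof}

Let $\mathcal T_N$ be the following random tree. The root has a weight distributed as $\omega$. A node $u$ has a Poisson number of children with mean $\Delta\omega_u$, and their weights are independent size-biased copies of $\omega$. Identifiers are drawn as in $G_N$, and hidden vectors as in the tree model.

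\begin{lemma}\label{lem:local}
Fix $R$. The breadth-first explorations to depth $R$ of $(G_N,o)$ and of $\mathcal T_N$, including weights, hidden vectors and identifiers, can be coupled to agree with probability $1-o(1)$.
\end{lemma}
\begin{proof}
The expected number of nodes of $\mathcal T_N$ up to depth $R$ is $O(\Delta^R)$. We may therefore stop if more than $\Delta^{R+1}$ nodes are discovered. The roots can be coupled except with probability $\eta$.

At each stage in $G_N$, the undiscovered points form a Poisson process. Its intensity is the original one multiplied by $\prod_v(1-p_{v\,\cdot})$, where $v$ ranges over the nodes already processed. Hence the new neighbors of the next node $u$ form a Poisson process whose intensity at $(z,\omega)$, with respect to $\Gamma\otimes\mathrm{law}(\omega)$, is
\[
\Delta\,\omega_u\,\omega\,M(z_u,z)\,\mathbf 1_{\mathcal B}(z)\prod_v(1-p_{v\,\cdot}).
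\]
The children of $u$ in $\mathcal T_N$ have the same intensity without the last two factors. The difference has total mass $O(\Delta(\eta+\Delta^{R+1}p_{\max}))$, and this bounds the probability that the two processes differ under the natural coupling.

Summed over at most $\Delta^{R+1}$ nodes, these probabilities are $o(1)$. Finally, an extra edge between discovered nodes appears with probability at most $\Delta^{2R+2}p_{\max}=o(1)$.
\end{proof}

\subsection{Completion of the Proof}
\begin{lemma}\label{lem:transfer}
Let $\K$ be a class of networks with $|f|\le B$. Suppose that there is $\theta_0>0$ such that, for every $|\theta|\le\theta_0$, the network $(G_N,f)$ belongs to $\K$ with probability tending to $1$. Then
\[
\liminf_{q\to\infty}R_q(\K)\ge g'(0)^2\,\V .
\]
\end{lemma}
\begin{proof}
Fix $q$ and a crawler. We may assume that its output lies in $[-B,B]$, and we define its behavior arbitrarily on answers that cannot occur in $\K$. Draw $\theta=q^{-1/4}\xi_*$ independently of $G_N$.

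A seed drawn from $\pi$ has density $d(o)/\davg$ with respect to the uniform seed $o$. Hence the crawler's worst-case mean squared error on $\K$ is at least
\[
\E\Bigl[\frac{d(o)}{\davg}\,(\hat\mu-\mu)^2\,\mathbf 1\{(G_N,f)\in\K\}\Bigr].
\]
The run depends only on the exploration to depth $R=q+r$. By Lemmas~\ref{lem:global}(a) and~\ref{lem:local}, and dominated convergence in $\theta$, this expectation is at least
\[
\E_{\mathcal T_N}\bigl[\omega_o\,(\hat\mu-g(\theta))^2\bigr]-C\Pr[|\theta|>\theta_0]-o(1)
\]
as $N\to\infty$. Here $C$ depends only on $B$ and $\sup|\psi|$.

The factor $\omega_o$ has mean $1$ and only changes the law of the weighted tree. Lemma~\ref{lem:tree} therefore applies, with a bound that does not depend on $N$. Letting $N\to\infty$ gives
\[
R_q(\K)\ge\frac{q\,(\E g'(\theta))^2}{\sqrt q+|s|^2+q/\V}-2Cq\,e^{-\theta_0^2\sqrt q/2}.
\]
As $q\to\infty$, the right side tends to $g'(0)^2\V$.
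\end{proof}

We now prove Theorem~\ref{the:low}. Its first inequality is trivial if $\V_r(\nu)=0$. Measures with finitely many atoms in $(-\lambda,\lambda)$ are dense among the measures on $[-\lambda,\lambda]$. By Lemma~\ref{lem:cont}, it suffices to treat $\nu$ of the form \eqref{eq:atoms}.

Let $\psi(y)=\max(-\tau,\min(y,\tau))$. As $\tau\to\infty$ and $\theta\to0$, we have $g(\theta)\to0$ and
\[
\psi(\theta+c\cdot z)-g(\theta)\to c\cdot z\quad\text{in }L^2(\Gamma).
\]
The Hermite coefficients of $c\cdot z$ are the $c_i$, at the eigenvalues $x_i$. Hence $\nu_{\theta,\psi}\to\nu$.

For every large $\tau$ there is thus a $\theta_0>0$ such that $\nu_{\theta,\psi}\in\U$ for $|\theta|\le\theta_0$. Put $B=\tau\max\omega$. By Lemma~\ref{lem:global} and $\min\omega>1/\kappa$, the class $\C(\lambda,\kappa,B;\U)$ satisfies the hypothesis of Lemma~\ref{lem:transfer}. Since $g'(0)=\Gamma\{|c\cdot z|<\tau\}\to1$ as $\tau\to\infty$, the first inequality follows.

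The two equalities follow from this inequality, Theorem~\ref{the:up} and Lemma~\ref{lem:cont}. This proves Theorem~\ref{the:low}.

\section{Proof of Theorem \ref{the:mm}}\label{ape:mm}
\noindent(i) The integral $\int p^2W\,d\nu$ is convex in $p$, and it is linear and continuous in $\nu$. The probability measures on $[-\lambda,\lambda]$ form a compact convex set. By the minimax theorem, the maximum of $\V_r$ over this set is $\V_r^*(\lambda)$. Let $\nu^*$ be a maximizer.

Since $\V_r$ is homogeneous of degree one, Theorem~\ref{the:up} gives the upper bound. For the lower bound, apply Theorem~\ref{the:low} to $(1-\epsilon)\nu^*$, with $\U$ the set of measures of mass less than $1$, and let $\epsilon\to0$.

\medskip\noindent(ii) We use the following alternation criterion. Suppose that $p$ is admissible and $|p|\sqrt W\le C$ on $[-\lambda,\lambda]$. Suppose also that $p\sqrt W$ takes the values $\pm C$ alternately at $r+1$ points of this interval. Then $\V_r^*(\lambda)=C^2$. Indeed, if an admissible $\tilde p$ had a smaller maximum, then $p-\tilde p$ would have $r$ zeros in the interval and another at $1$. This is impossible for a nonzero polynomial of degree at most $r$.

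Parametrize $[-1,\lambda]$ by $x=-1+(1+\lambda)\cos^2(t/2)$ with $0\le t\le\pi$. The point $x=1$ corresponds to $e^{it}=\zeta$, and
\[
\sqrt{W(x)}=\frac{2\sqrt\zeta\,\cos(t/2)}{|1-\zeta e^{it}|},\qquad \frac{4\zeta}{(1-\zeta)^2}=K-1 .
\]
Define
\[
p(x)=\frac{\zeta^r}{1-\zeta}\cdot\frac{\cos((r+\frac12)t)-\zeta\cos((r-\frac12)t)}{\cos(t/2)} .
\]
This is a polynomial of degree $r$ in $\cos t$, and hence in $x$. Substituting $e^{it}=\zeta$ gives $p(1)=1$.

The numerator is the real part of $e^{i(r+1/2)t}(1-\zeta e^{-it})$. Therefore
\begin{equation}\label{eq:cos}
p\sqrt W=\sqrt{K-1}\;\zeta^r\cos\Phi(t),
\end{equation}
where $\Phi(t)=(r+\frac12)t+\arg(1-\zeta e^{-it})$. This proves the inequality in (ii).

The function $\Phi$ is continuous, $\Phi(0)=0$, and $\Phi(t)\ge(r+\frac12)t$. So it takes the values $0,\pi,\dots,r\pi$ in this order at points of $[0,2r\pi/(2r+1)]$. At each of these points,
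\[
x\ge-1+(1+\lambda)\sin^2\frac{\pi}{4r+2}\ge-1+\frac{1+\lambda}{(2r+1)^2}.
\]
If $(2r+1)^2\le K-1=(1+\lambda)/(1-\lambda)$, the right side is at least $-\lambda$. The alternation criterion then gives equality.

\medskip\noindent(iii) Let $\lambda\ge1/2$, and take the polynomial above with $r=1$. It satisfies $p(1)=1$ and $p(\lambda)=\zeta$. Hence it equals $1-\alpha+\alpha x$ with $\alpha=K/(\sqrt K+1)$.

At $x=-1/\sqrt K$ we have $p=1-\sqrt K$ and $W=\zeta$, so $p\sqrt W=-\sqrt{K-1}\,\zeta$. This point lies in $[-\lambda,\lambda]$ because $\lambda\ge1/2$. Together with $x=\lambda$ and \eqref{eq:cos}, it gives the required alternation.

Let $\lambda\le1/2$, and take $p(x)=(x-\lambda^2)/(1-\lambda^2)$. Then $p\sqrt W=\pm\lambda/\sqrt{1-\lambda^2}$ at $x=\pm\lambda$. The derivative of $p\sqrt W$ has the sign of $1-x^2+x-\lambda^2$. This concave function is nonnegative at $\pm\lambda$, because $2\lambda^2+\lambda\le1$. So $p\sqrt W$ is monotone on $[-\lambda,\lambda]$, and the criterion applies again.

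\medskip\noindent(iv) For $f\in\{-1,1\}$ we have $m_0\le\kappa$, so Theorem~\ref{the:up} gives the upper bound.

For the lower bound, choose a probability measure $\nu$ of the form \eqref{eq:atoms} with $\V_r(\nu)$ arbitrarily close to $\V_r^*(\lambda)$. Take $\omega\equiv1$ and $\psi=\mathrm{sign}$. Since $|c|=1$, we have $g'(0)^2=2/\pi$. Lemmas~\ref{lem:global} and~\ref{lem:transfer} give the claim. This proves Theorem~\ref{the:mm}.

\end{document}
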